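\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}[theorem]{Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\SPD}{SPD}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\vv}[1]{\boldsymbol{#1}}

\title{The Optimal Exponent of Fast Multipole Methods for\\ Gaussian Processes on Positive Definite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heat and Mat\'ern kernels give affine-invariant Gaussian process models on the manifold $\SPD(d)$ of positive definite matrices.
Applying them to $N$ data points involves a dense $N\times N$ matrix.
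In Euclidean space, fast multipole methods avoid the quadratic cost by cutting this matrix into blocks of polylogarithmic rank.
We determine the exact exponent of this approach on $\SPD(d)$, for every $d$: it is $2-2/d$.
It is thus governed by the size of the matrices, and not by the dimension $d(d+1)/2$ of the manifold.
We (i) construct one decomposition with this exponent which works for every smoothness and length scale, (ii) use it to solve Mat\'ern regression with the same exponent when $d\ge3$, however the data are clustered, and (iii) prove unconditionally that no such decomposition has a smaller exponent.
The upper bound rests on a partition theorem for the relative orientation of complementary subspaces of $\R^d$.
The lower bound comes from the decay of correlations that persists on $\SPD(d)$ at infinite length scale.
\end{abstract}

\section{Introduction}

Positive definite matrices occur as inputs in robotics, neuroscience and medical imaging.
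Azangulov et al.\ (2024) developed Gaussian processes on non-compact symmetric spaces, with the affine-invariant manifold $\SPD(d)$ as one of their two main examples.
They showed how to evaluate heat and Mat\'ern kernels, and how to sample the associated processes, by Monte Carlo.
They also identified two departures from the Euclidean case.
The variance of their random features is unbounded on the whole space, and correlations stay below the spherical function $\pi^{(0)}$ however large the length scale is.

This leaves open the cost of accurate inference on a large data set.
In a Euclidean space of fixed dimension, the fast multipole method (Greengard and Rokhlin, 1987) and hierarchical matrices (Hackbusch, 2015) multiply by a kernel matrix in nearly linear time, with polylogarithmic dependence on the accuracy.
They are established tools for Gaussian processes (Ambikasaran et al., 2016; Khan and Ambikasaran, 2026).
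Their analysis uses the fact that every ball is covered by boundedly many balls of half the radius, which fails on $\SPD(d)$.

In this work, we show that the best possible cost of such methods on $\SPD(d)$ is $N^{2-2/d+o(1)}$.
For $3\times3$ matrices, such as diffusion tensors, the exponent is $4/3$.

\paragraph{Notation}
Points of $\SPD(d)$ are written $x,y$, and other matrices are written in bold.
We put $n=d(d+1)/2$.
The size $d\ge2$ is fixed.
The constants $c,C>0$, and all implied constants, may depend on $d$ and on the exponent $\omega$ below.
In Sections~\ref{sec:regression} and~\ref{sec:lower}, and in the proofs for those sections, they may also depend on the kernel and the noise.
Statements labeled \emph{Result} are quoted from the literature.

\subsection{Gaussian Process Regression and Block Approximations}

Let $k$ be a kernel, and let $\m K$ be its matrix on the points $x_1,\dots,x_N$.
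Given observations $\vv z$ with noise variance $\sigma^2$, the posterior mean is
\[
\sum_i\alpha_i\,k(x_i,\cdot),\qquad \vv\alpha=(\m K+\sigma^2\m I)^{-1}\vv z .
\]
We use a single parameter $B$ for the number of digits in the input and the output.

\begin{definition}
Let $B\ge\max(2,\log N)$.
A set of $N$ points is \emph{$B$-bounded} if its points lie within distance $B$ of the identity, and at distance at least $e^{-B}$ from each other.
\end{definition}

For example, distinct matrices with $O(\log N)$-bit rational entries form an $O(\log N)$-bounded set.

\begin{definition}
A \emph{block approximation} of $\m K$ consists of a partition of $\{1,\dots,N\}^2$ into product sets $I\times J$, called blocks, and a matrix $\widetilde{\m K}$.
It has \emph{accuracy} $\varepsilon$ if all entries of $\m K-\widetilde{\m K}$ are at most $\varepsilon$ in absolute value, and \emph{rank} $r$ if $\widetilde{\m K}$ has rank at most $r$ on each block.
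Its \emph{weight} is $\sum(|I|+|J|)$, summed over the blocks.
\end{definition}

In factored form, $\widetilde{\m K}$ is stored and applied at a cost of order rank times weight.
This is the structure underlying tree codes, multipole methods and hierarchical matrices.
We place no geometric restriction on the blocks.

We count operations in the real-number model of computational geometry.
Arithmetic, comparisons, elementary functions, roots of polynomials of bounded degree, and uniform random numbers have unit cost.
So does one evaluation of a kernel, as in the usual count of $N^2$ for forming $\m K$.

\subsection{The Exponent of $\SPD(d)$}

Our main theorem covers all mixtures of normalized heat kernels, which we call \emph{heat mixtures} and define in Section~\ref{sec:kernels}.
They include the heat kernels, the Mat\'ern kernels of both the ordinary and the shifted Laplacian, and the limiting kernel $\pi^{(0)}$.

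\begin{theorem}\label{thm:main}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] Let $\omega>2-2/d$. For any $B$-bounded set of $N$ points and any heat mixture $k$, a block approximation of accuracy $e^{-B}$, rank $O(B^n)$ and weight $N^\omega B^{O(1)}$ can be computed in factored form in expected time $N^\omega B^{O(1)}$. Neither the partition nor the constants depend on $k$.
\item[(ii)] Fix a heat mixture $k$. For all large even $N$, there is a $B$-bounded set of $N$ points on which every block approximation of accuracy $e^{-B}$ and rank $r\ge1$ has weight at least
\[
N^{2-2/d}\big/(r\log N)^{C}.
\]
Here $B=O(\log N)$ for Mat\'ern kernels and for $\pi^{(0)}$, and $B=O(\log^2N)$ in general, with constants depending on $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sections~\ref{sec:assemble} and~\ref{sec:blocklower}.
\end{proof}

The exponent $2-2/d$ is that of range searching with points and hyperplanes in $\R^{d-1}$ (Chazelle, 1989; Matou\v sek, 1993), and part (ii) embeds that problem into $\SPD(d)$.
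Part (i) says that nothing harder occurs, although a point of $\SPD(d)$ has about $d^2/2$ parameters.
For objects with $t$ parameters, general semi-algebraic methods give partitions with exponent $2-2/(t+1)$ (Agarwal et al., 2022).
Here this would be $2-\Theta(d^{-2})$.

\section{Heat and Mat\'ern Kernels on $\SPD(d)$}\label{sec:kernels}

Let $h=h(x,y)\in\R^d$ list the logarithms of the eigenvalues of $y^{-1}x$ in decreasing order.
The affine-invariant distance is $\dist(x,y)=\|h\|$, and a stationary kernel is a symmetric function of $h$.
Put $\rho_j=(d+1-2j)/4$, so that $\rho(h)=\sum_j\rho_jh_j=\frac14\sum_{i<j}(h_i-h_j)$.
The zonal spherical functions are
\begin{equation}\label{eq:spherical}
\pi^{(\lambda)}(h)=\int_{\mathrm O(d)}\prod_{j=1}^d\Big(\frac{\Delta_j}{\Delta_{j-1}}\Big)^{i\lambda_j-\rho_j}\,d\m Q,\qquad\lambda\in\R^d,
\end{equation}
where $\Delta_j$ is the $j$th leading principal minor of $\m Q\operatorname{diag}(e^{h})\m Q^\top$, and $\Delta_0=1$.
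Each is a positive semi-definite kernel bounded by one.
The normalized heat kernel, with length scale $\sqrt{2t}$, is
\begin{equation}\label{eq:heat}
k_t(h)=\frac1{Z_t}\int_{\R^d}\pi^{(\lambda)}(h)\,e^{-t\|\lambda\|^2}w(\lambda)\,d\lambda,
\qquad
w(\lambda)=\prod_{i<j}|\lambda_i-\lambda_j|\tanh(\pi|\lambda_i-\lambda_j|),
\end{equation}
where $Z_t$ is chosen so that $k_t(0)=1$.
As $t\to\infty$, it converges to $k_\infty=\pi^{(0)}$.
See Azangulov et al.\ (2024) for these facts, up to normalization of the metric.
Since $w(\sqrt2\lambda)\le Cw(\lambda)$, we have $Z_{t/2}\le CZ_t$.

\begin{definition}
A \emph{heat mixture} is a kernel $k=\int k_t\,\mu(dt)$, where $\mu$ is a probability measure on $(0,\infty]$.
\end{definition}

The Mat\'ern kernel with smoothness $\nu$ and length scale $\kappa$ has
\begin{equation}\label{eq:matern}
\mu(dt)\propto t^{s-1}e^{-at}Z_t\,dt,\qquad s=\nu+n/2 .
\end{equation}
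Here $a=2\nu/\kappa^2$ for the shifted Laplacian, and $a=2\nu/\kappa^2+\|\rho\|^2$ for the ordinary one.
Its spectral density is proportional to $(a+\|\lambda\|^2)^{-s}w(\lambda)$.
We need one sharp estimate.

\begin{result}\label{res:AO}
Uniformly in $t\in(0,\infty]$ and in decreasing $h$,
\[
k_t(h)\asymp e^{-\rho(h)-\|h\|^2/4t}\prod_{i<j}(1+h_i-h_j)\Big(1+\frac{h_i-h_j}{1+t}\Big)^{-1/2}.
\]
\end{result}

\begin{proof}
This is the two-sided bound of Anker and Ostellari (2003) on $\mathrm{SL}(d)/\mathrm{SO}(d)$, multiplied by the Gaussian factor for the determinant and divided by its value at $h=0$.
\end{proof}

In particular, $k_t(h)\le Ce^{-\|h\|^2/4t}$.
Moreover, in terms of the non-increasing function $g(r)=\int e^{-r^2/4t}\mu(dt)$, every heat mixture satisfies
\begin{equation}\label{eq:twosided}
c\,e^{-\rho(h)}g(\|h\|)\le k(h)\le C(1+\|h\|)^{d^2}e^{-\rho(h)}g(\|h\|).
\end{equation}
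The factor $e^{-\rho(h)}$ is the decay of $\pi^{(0)}$, and is present for every choice of hyperparameters.

\section{Computational Techniques for Kernel Matrices}

We first find a condition under which a block has low rank.
We then show that this condition can be enforced by asking only for signs of determinants of size at most $d$, and that each such question can be answered for all pairs at once.

\subsection{Admissible Blocks}

For $1\le l\le d$, let $q_l(x,y)$ be the $l$th elementary symmetric function of the eigenvalues of $y^{-1}x$.
It is a polynomial in the entries of $x$ and $y^{-1}$.
Fix $\gamma=\frac14\sin^d(\frac1{2d})$ and $r_0=1/(64d^2)$.

\begin{definition}
A block is \emph{flat} if each $q_l$ varies on it by a factor of at most $1+\gamma$.
It is \emph{admissible} if (a) it is flat and all its pairs are at distance at least $r_0$, or (b) all its distances lie in $[r,2r]$ for some $0<r\le r_0$, or (c) it is a single pair.
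\end{definition}

The two sides of a flat block need not have small diameter.
This freedom is what we will exploit.

\begin{lemma}\label{lem:poly}
For any $B\ge2$, on an admissible block, every heat mixture is within $e^{-B}$ of a polynomial of degree $O(B)$ in $q_1,\dots,q_d$.
The implied constant does not depend on the mixture.
\end{lemma}

\begin{proof}
Analytic continuation of \eqref{eq:spherical}, see Appendix~\ref{app:proofs}.
\end{proof}

On bounded regions, Euclidean methods already produce admissible blocks.

\begin{lemma}\label{lem:local}
Fix $R>0$.
For a $B$-bounded set of $M$ points with diameter at most $R$, a partition into admissible blocks of weight $O(MB)$ can be computed in time $MB^{O(1)}$.
\end{lemma}

\begin{proof}
Move one point to the identity by a congruence.
On the ball of radius $R$ there, $\dist$ is comparable to the Frobenius distance.
For any constant $\eta>0$, Result~\ref{res:wspd} therefore gives blocks whose sides have diameter at most $\eta r$, where $r\le R$ is the least distance across the block.
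If $\dist(x,x')\le\epsilon$, then $e^{-\epsilon}x\preceq x'\preceq e^\epsilon x$, so $\log q_l$ is $d$-Lipschitz in each argument.
For small $\eta$, the blocks are thus flat and have distances in $[r,2r]$, so they satisfy (a) or (b).
Diagonal pairs satisfy (c).
\end{proof}

\subsection{Signs of Determinants}

An ill-conditioned matrix singles out subspaces of $\R^d$, spanned by its leading eigenvectors.
The invariant $q_l(x,y)$ is sensitive to how close an $l$-dimensional subspace attached to $x$ comes to meeting a $(d-l)$-dimensional subspace attached to $y$.
These subspaces have $l(d-l)$ parameters.
The next theorem shows that every $l$ nevertheless admits the exponent of the case $l=1$.

\begin{theorem}\label{thm:sign}
Fix $1\le l<m\le d$ and $\omega>2-2/m$.
Let $\mathcal A\subset\R^{m\times l}$ and $\mathcal B\subset\R^{m\times(m-l)}$ have at most $N$ elements each, with all entries algebraically independent over $\mathbb Q$.
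In expected time $O(N^\omega)$, one can partition $\mathcal A\times\mathcal B$ into blocks $I\times J$ on which the sign of $\det[\m L\,|\,\m M]$ is constant, with
\[
\sum\max(|I|,|J|)^\omega=O(N^\omega).
\]
\end{theorem}

\begin{proof}
Appendix~\ref{app:proofs}.
\end{proof}

The idea is to cut projective space into cells, and leave the much larger Grassmannian alone.
The determinant vanishes only when two projective flats meet.
If two flats visit disjoint sets of cells, then moving them without changing these sets cannot change the sign.
Only pairs which share a cell need to be treated recursively.

This uses the polynomial partitioning of Guth and Katz (2015) and Guth (2015).
The case $l=1$ is classical range searching.
For lines in three-space, where $(m,l)=(4,2)$, the exponent $3/2$ is familiar from Guth and Katz (2015) and from the work of Aronov and Sharir (2018) on depth cycles.
We do not know of an earlier statement for general $m$ and $l$.

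\subsection{From Signs to Kernel Values}\label{sec:assemble}

Shifting one entry of a matrix changes its determinant by a multiple of a cofactor.
Signs therefore determine magnitudes, by binary search.
Only $O(\log B)$ rounds are needed, and the form of Theorem~\ref{thm:sign} makes each round cost a constant factor.

\begin{proposition}\label{prop:flat}
Let $\omega>2-2/d$.
For a $B$-bounded set of $N$ points, a partition into flat blocks of weight $N^\omega B^{O(1)}$ can be computed in expected time $N^\omega B^{O(1)}$.
\end{proposition}

\begin{proof}
Appendix~\ref{app:proofs}.
\end{proof}

To obtain the low-rank factors, we use a skeleton approximation in the sense of Goreinov et al.\ (1997).
It does not require the polynomials of Lemma~\ref{lem:poly} to be known.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Start with the partition of Proposition~\ref{prop:flat}.
Since $\log q_l=h_1+\dots+h_l+O(1)$, the distance varies by $O(1)$ on each block.
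Testing one pair thus certifies either that the block satisfies (a), or that its points form a set of bounded diameter.
In the second case, refine it by Lemma~\ref{lem:local}.
All blocks are now admissible, and the weight has grown by a factor $O(B)$.

Fix a block $I\times J$, and let $B'$ be a large constant multiple of $B$.
Let the rows of $\m U$ list all monomials of degree at most $CB'$ in the entries of $x_i$, for $i\in I$.
Define $\m V$ in the same way from $x_j^{-1}$, for $j\in J$.
Both have $r=O(B^n)$ columns.
By Lemma~\ref{lem:poly}, $\m K_{IJ}$ is entrywise within $e^{-B'}$ of a matrix of the form $\widehat{\m K}=\m U\m C\m V^\top$.

Result~\ref{res:spanner} gives sets $I_0,J_0$ of at most $r$ rows, with $\m U=\m E\m U_{I_0}$ and $\m V=\m F\m V_{J_0}$, where $\m E$ and $\m F$ have entries in $[-2,2]$.
Then $\widehat{\m K}=\m E\widehat{\m K}_{I_0J_0}\m F^\top$.
Hence $\m E\m K_{I_0J_0}\m F^\top$ is entrywise within $(1+4r^2)e^{-B'}\le e^{-B}$ of $\m K_{IJ}$.
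Computing its factors costs $(|I|+|J|)B^{O(1)}$.
\end{proof}

Only the small matrices $\m K_{I_0J_0}$ depend on the kernel, so the rest of the construction can be reused when hyperparameters change.

\subsection{Regression and Sampling}\label{sec:regression}

When the data are clustered, the condition number of $\m K+\sigma^2\m I$ can be of order $N$, so a plain iterative solver may lose a power of $N$.
We avoid this by preconditioning with a Mat\'ern kernel of length scale about $1/B$.
That kernel is negligible beyond a bounded distance, and its spectral density is within a factor $B^{O(1)}$ of the original one.

\begin{theorem}\label{thm:regression}
Let $d\ge3$ and $\omega>2-2/d$.
Fix a Mat\'ern kernel and $\sigma_0>0$.
For any $B$-bounded set of $N$ points, any $\sigma\ge\sigma_0$ and any $\vv z\in\R^N$, the vector $(\m K+\sigma^2\m I)^{-1}\vv z$ can be computed with error $e^{-B}\|\vv z\|$ in expected time $N^\omega B^{O(1)}$.
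\end{theorem}

\begin{proof}
Appendix~\ref{app:proofs}.
\end{proof}

One more multiplication gives the posterior mean at $N$ test points, provided the combined set is $B$-bounded.
Sampling from $\mathrm N(0,\m K+\sigma^2\m I)$ has the same cost, because applying a matrix square root to this accuracy reduces to $B^{O(1)}$ solves with larger values of $\sigma$ (Hale et al., 2008).

\section{Lower Bounds}\label{sec:lower}

We now show that kernel matrices on $\SPD(d)$ contain the incidence geometry of points and hyperplanes.
For $T\ge2$ and unit vectors $p,\ell\in\R^d$, define
\begin{equation}\label{eq:encode}
x_p=\m I+Tpp^\top,\qquad y_\ell=(\m I+T\ell\ell^\top)^{-1},\qquad\tau=\log(1+T),\qquad\delta=\frac{\sqrt{1+T}}T .
\end{equation}

\begin{lemma}\label{lem:encode}
For a heat mixture $k$ there is a $\theta=\theta(T)>0$ such that
\[
k(x_p,y_\ell)\ge\theta\quad\text{if }|p^\top\ell|\le\delta,
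\qquad\qquad
0<k(x_p,y_\ell)\le C\tau^{d^2}\frac{\theta\,\delta}{|p^\top\ell|}\quad\text{if }|p^\top\ell|\ge\delta .
\]
Moreover $\log(1/\theta)=O(\tau^2)$, which improves to $O(\tau)$ for Mat\'ern kernels and for $\pi^{(0)}$.
\end{lemma}

\begin{proof}
The matrix $y_\ell^{-1}x_p$ preserves a plane containing $p$ and $\ell$, and is the identity on its orthogonal complement.
On the plane, it has determinant $(1+T)^2$ and trace $2+2T+T^2(p^\top\ell)^2$.
Therefore
\[
h=(\tau+u,\tau-u,0,\dots,0),\qquad 2\sinh(u/2)=|p^\top\ell|/\delta,\qquad0\le u\le\tau .
\]
Thus $\rho(h)=u/2+(d-2)\tau/2$, and $\|h\|$ increases with $u$.
We also have $|p^\top\ell|/\delta\le e^{u/2}\le1+|p^\top\ell|/\delta$.
Let $r_1\le2\tau$ be the value of $\|h\|$ when $|p^\top\ell|=\delta$.
Both inequalities follow from \eqref{eq:twosided}, with $\theta=ce^{-(d-2)\tau/2}g(r_1)$.

Every fixed mixture has $g(r)\ge ce^{-Cr^2}$, and $\pi^{(0)}$ has $g=1$.
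For a Mat\'ern kernel, restrict \eqref{eq:matern} to $t\in[r+1,r+2]$, where $Z_t\ge ct^{-C}$ by the doubling bound.
This gives $g(r)\ge ce^{-Cr}$.
\end{proof}

The points \eqref{eq:encode} lie at distance $\tau$ from the identity, and $\dist(x_p,y_\ell)\ge\tau$.
If $p$ and $p'$ make an angle $\varphi$, then testing the two quadratic forms on a vector orthogonal to $p'$ gives
\begin{equation}\label{eq:apart}
h_1(x_p,x_{p'})\ge\log(1+T\sin^2\varphi).
\end{equation}
Since inversion is an isometry, the points $y_\ell$ are separated in the same way.

\subsection{Block Approximations}\label{sec:blocklower}

We use random points and thin slabs, as Chazelle (1989) did for range searching.
Counting incidences block by block follows Erickson (1996).
The additional step is to convert a bound on the numerical rank of a block into a bound on its incidences.

Let $p_1,\dots,p_N,\ell_1,\dots,\ell_N$ be independent and uniform on the unit sphere, and choose $T$ so that $\delta=N^{-2/d}$.
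Call $(i,j)$ \emph{$\Lambda$-close} if $|p_i^\top\ell_j|\le\Lambda\delta$.

\begin{lemma}\label{lem:random}
With probability tending to one, the following hold.
\begin{enumerate}
\item[(a)] The points $x_{p_i},y_{\ell_j}$ form an $O(\log N)$-bounded set.
\item[(b)] At least $cN^{2-2/d}$ pairs are $1$-close.
\item[(c)] For every $\Lambda\ge1$, if all pairs in $I\times J$ are $\Lambda$-close, then $\min(|I|,|J|)\le C(\Lambda^{d/2}+\log N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Appendix~\ref{app:proofs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We prove the claim for $2N$ points.
Fix an outcome as in Lemma~\ref{lem:random}, and restrict the block approximation to the submatrix $k(x_{p_i},y_{\ell_j})$.
By Lemma~\ref{lem:encode}, we can take $B$ of the stated size such that the set is $B$-bounded and $e^{-B}\le\theta/(8N)$.
Put $\Lambda=C'r\tau^{d^2}$, with $C'$ so large that every pair which is not $\Lambda$-close has kernel value at most $\theta/(8r)$.

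Fix a block $I\times J$.
Choose in it a maximal family $(i_1,j_1),\dots,(i_M,j_M)$ of $1$-close pairs with distinct rows and distinct columns.
Form a graph on $\{1,\dots,M\}$ by joining $a\ne b$ if $(i_a,j_b)$ or $(i_b,j_a)$ is $\Lambda$-close.

This graph has no independent set of size $r+1$.
Such a set would give a square submatrix with diagonal entries at least $\theta$ and off-diagonal entries in $[0,\theta/(8r)]$.
The same submatrix of $\widetilde{\m K}$ would then be strictly diagonally dominant, and so would have rank $r+1$.

By Tur\'an's theorem, the graph has at least $M(M/r-1)/2$ edges.
Counting the diagonal, at least $M^2/(2r)$ of the pairs $(i_a,j_b)$ are therefore $\Lambda$-close.
Result~\ref{res:density} gives at least $cM/r^{d+1}$ rows and as many columns, all of whose pairs are $\Lambda$-close.
Lemma~\ref{lem:random}(c) now yields $M\le(r\log N)^C$.

By maximality, every $1$-close pair of the block lies in one of the $M$ chosen rows or columns.
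The block thus contains at most $(r\log N)^C(|I|+|J|)$ such pairs.
Summing over the blocks and using Lemma~\ref{lem:random}(b) completes the proof.
\end{proof}

A block containing a $1$-close pair cannot be approximated by zero.
The bound therefore holds even if zero blocks are not charged, so it also applies to methods which truncate the kernel.
The matrices in the construction have condition number of order $N^{4/d}$.

\subsection{General Algorithms}

For algorithms of arbitrary form we have a reduction.
\emph{Hopcroft's problem} asks whether two lists of $N$ non-zero vectors in $\mathbb Z^d$, with $O(\log N)$-bit entries, contain an orthogonal pair.
The classical algorithms for it have exponent $2-2/d$ (Matou\v sek, 1993).
Under the Orthogonal Vectors Hypothesis, it requires time $N^{2-o(1)}$ in every constructible dimension tending to infinity (Saha et al., 2026).
Reductions of this type to Euclidean kernel summation in growing dimension are due to Alman et al.\ (2020).

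\begin{proposition}\label{prop:hopcroft}
Fix a Mat\'ern kernel, $\sigma^2=1$ and $\omega\ge1$.
Suppose that, on $B$-bounded sets, posterior means at up to $N$ test points given up to $N$ observations in $[0,1]$ can be computed to accuracy $e^{-B}$ in time $N^\omega B^{O(1)}$.
Then Hopcroft's problem in $\mathbb Z^d$ can be solved in time $N^\omega(\log N)^{O(1)}$.
\end{proposition}

\begin{proof}
Appendix~\ref{app:proofs}.
\end{proof}

\section{Conclusion}

We have shown that block approximations of polylogarithmic rank on $\SPD(d)$ have exponent exactly $2-2/d$, for all heat and Mat\'ern kernels, and that Mat\'ern regression attains this exponent when $d\ge3$.
The results are asymptotic: we use exact arithmetic, treat kernel evaluation as given, and have not optimized the constants or the powers of $B$, which are large.
The unconditional lower bound is sharp for blocks of rank $N^{o(1)}$.
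It does not exclude faster methods of a different kind, although by Proposition~\ref{prop:hopcroft} these would have to improve on the classical algorithms for Hopcroft's problem.

\appendix

\section{Additional Details on Geometric Tools}

We collect the published results used in the proofs.
The \emph{cells} of a non-zero polynomial on $\R^p$ are the connected components of the complement of its zero set.

\begin{result}[Guth, 2015; Agarwal et al., 2021]\label{res:guth}
Given $M$ affine flats of codimension $e\ge1$ in $\R^p$, and $D\ge1$, there is a non-zero polynomial of degree $O(D)$ each of whose cells meets $O(MD^{-e})$ of the flats.
These constants depend only on $p$.
For fixed $D$, the polynomial can be computed in expected time $O(M)$.
\end{result}

\begin{result}[Basu et al., 2006]\label{res:semi}
Fix $p$.
A polynomial of degree $D$ on $\R^p$ has $O(D^p)$ cells, and $j$ polynomials of bounded degree realize $O(j^p)$ sign patterns.
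Suppose $S\subset\R^p$ is defined by a first-order formula of bounded size over a real closed field $F\subset\R$.
Then $S$ has boundedly many connected components.
Each is defined over $F$ by a quantifier-free formula of bounded size, computable in $O(1)$ operations.
The boundary of $S$ lies in the zero set of a non-zero polynomial over $F$.
\end{result}

\begin{result}[Callahan and Kosaraju, 1995; Har-Peled, 2011, Chapter 3]\label{res:wspd}
Fix $p$ and $\eta>0$.
Take $M$ points in $\R^p$ whose largest and smallest distances have ratio $e^{O(B)}$.
In time $MB^{O(1)}$, a quadtree partitions the ordered pairs of distinct points into blocks of total weight $O(MB)$, such that both sides of each block have diameter at most $\eta$ times the distance between them.
\end{result}

\begin{result}[Awerbuch and Kleinberg, 2008]\label{res:spanner}
Given $M$ vectors in $\R^r$, one can find in time $Mr^{O(1)}$ at most $r$ of them, and express every vector as a combination of these with coefficients in $[-2,2]$.
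\end{result}

\begin{result}[Fox et al., 2016, Corollary 1.2]\label{res:density}
Let $P,Q\subset\R^d$ be finite, and let $b>0$.
Suppose $|p^\top q|\le b$ for at least $\epsilon|P||Q|$ pairs in $P\times Q$.
Then it holds on all of some product $P'\times Q'\subset P\times Q$ with $|P'|\ge c\epsilon^{d+1}|P|$ and $|Q'|\ge c\epsilon^{d+1}|Q|$, where $c$ depends only on $d$.
\end{result}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Case (c) is trivial.
For the others, we extend the kernel to complex $h$.
Such extensions of spherical functions are well known (Opdam, 1995), and the bound we need has a short direct proof.

\emph{Extension to a tube.}
Suppose $|\operatorname{Im}h_i|\le b\le1/d$ for all $i$.
By the Cauchy--Binet formula, $\Delta_j$ in \eqref{eq:spherical} is a convex combination of the numbers $\exp\sum_{i\in S}h_i$ with $|S|=j$.
Thus $|\arg\Delta_j|\le db\le1$, and $|\Delta_j|$ is between $\cos1$ and $1$ times its value at $\operatorname{Re}h$.
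Using principal logarithms of the $\Delta_j$, formula \eqref{eq:spherical} defines a symmetric holomorphic function with
\[
|\pi^{(\lambda)}(h)|\le Ce^{Cb\|\lambda\|}\pi^{(0)}(\operatorname{Re}h)\le Ce^{Cb\|\lambda\|}.
\]
Insert this in \eqref{eq:heat}, and use $Cb\|\lambda\|\le t\|\lambda\|^2/2+C^2b^2/(2t)$ together with $Z_{t/2}\le CZ_t$.
We find that $k_t$ is holomorphic, with $|k_t(h)|\le Ce^{Cb^2/t}$ for all $t\in(0,\infty]$.

\emph{Truncation.}
In case (a), put $r=r_0$, so that $\|h\|\ge r$ on the block in both cases.
Let $k^*=\int_{t\ge t_0}k_t\,\mu(dt)$, where $t_0=r^2/(C_1B)$.
Since $k_t(h)\le Ce^{-\|h\|^2/4t}$ for real $h$, a large constant $C_1$ gives $|k-k^*|\le e^{-B}/2$ on the block.
Also, $|k^*|\le e^{O(B)}$ on any of the above tubes with $b=O(r)$.

Put $z_i=e^{h_i}$.
A symmetric holomorphic function on $\Omega^d$, with $\Omega\subset\mathbb C$ open, is a holomorphic function of the coefficients of $\prod_i(\zeta-z_i)$.
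We will find a polydisc in these coefficients on which $|k^*|\le e^{O(B)}$, such that the block maps into the concentric polydisc with half the radii.
Cauchy's estimates then show that the Taylor polynomial of degree $O(B)$ has error at most $e^{-B}/2$ on the block, which proves the lemma.

\emph{Case (a).}
Let $q^0$ and $z^0$ be the values at one pair of the block.
Take the polydisc $|q_l-q^0_l|<2\gamma q_l^0$.
The block maps into its half, by flatness.
Write $P_q(\zeta)=\zeta^d+\sum_l(-1)^lq_l\zeta^{d-l}$.
If $\zeta=0$ or $|\arg\zeta|\ge1/d$, then $|\zeta-z_i^0|\ge\sin(\frac1{2d})(|\zeta|+z^0_i)$.
For such $\zeta$,
\[
|P_q(\zeta)-P_{q^0}(\zeta)|\le2\gamma\prod_i(|\zeta|+z_i^0)<|P_{q^0}(\zeta)| .
\]
All roots of $P_q$ are therefore non-zero and satisfy $|\arg z_i|<1/d$.
This is the tube with $b=1/d=O(r_0)$.

\emph{Case (b).}
Use the elementary symmetric functions $\tilde q_l$ of $z_1-1,\dots,z_d-1$, which are affine functions of $q$.
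On the block, $|z_i-1|\le4r$, so $|\tilde q_l|\le(4dr)^l$.
On the polydisc $|\tilde q_l|<(8dr)^l$, the standard bound on the roots of a polynomial gives $|z_i-1|\le16dr$.
Hence $|\arg z_i|\le32dr<1/d$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
Let $D$ be a large constant, chosen below.

\emph{The tree.}
Each node $v$ carries subsets $\mathcal A_v\subset\mathcal A$ and $\mathcal B_v\subset\mathcal B$, starting with the full sets at the root.
For a matrix $\m L$ of full column rank, let $\phi_v(\m L)\subset\R\mathbb P^{m-1}$ be the projectivization of its column space if $v$ has even depth, and of the orthogonal complement of that space if $v$ has odd depth.
In both cases,
\begin{equation}\label{eq:meet}
\det[\m L\,|\,\m M]=0\iff\phi_v(\m L)\cap\phi_v(\m M)\ne\emptyset .
\end{equation}
The codimensions of the two flats are $(m-l,l)$ at even depth and $(l,m-l)$ at odd depth.

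Fix an affine chart $\R^{m-1}$.
Apply Result~\ref{res:guth} to the flats of $\mathcal A_v$ and to those of $\mathcal B_v$, and let $P_v$ be the product of the two polynomials.
It has $O(D^{m-1})$ cells, which we order arbitrarily.
Their union is dense in $\R\mathbb P^{m-1}$.
Create one child for each cell, carrying those members of $\mathcal A_v$ and $\mathcal B_v$ whose flats meet that cell.

Over two consecutive levels, the codimensions in each family add up to $m$.
So there is a $C_0$, depending only on $m$, such that depth $2j$ has at most $(C_0D^{2m-2})^j$ nodes, whose sets have size at most $N_j=N(C_0D^{-m})^j$.
Since $m\omega>2m-2$, we can fix $D$ with
\begin{equation}\label{eq:D}
C_0D^{2m-2}(C_0D^{-m})^\omega\le1/2 .
\end{equation}
We end the tree at the first depth $2j$ with $N_j\le1$.
From now on, constants may depend on $D$.

\emph{Types.}
Let $v$ be an internal node.
For any full-rank $\m L\in\R^{m\times l}$, not only those in $\mathcal A$, let $\Sigma_v(\m L)$ be the set of cells met by $\phi_v(\m L)$.
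Call $\m L$ \emph{regular} at $v$ if $\Sigma_v$ is constant in a neighborhood of $\m L$.
The \emph{type} of a regular matrix is its connected component in the set of regular matrices.
Irregular matrices form one further type.
Make the same definitions in $\R^{m\times(m-l)}$.
By Result~\ref{res:semi}, there are $O(1)$ types, each defined by $O(1)$ polynomials of bounded degree.
The map $\Sigma_v$ is constant on each regular type.

\emph{Claim 1: if two regular types have disjoint values of $\Sigma_v$, the determinant has constant sign on their product.}
The product is connected, so it suffices to show that the determinant does not vanish on it.
Suppose it vanishes at $(\m L,\m M)$.
By \eqref{eq:meet}, the two flats share a point $z$, which lies in the closure of some cell $\Omega$.
There are orthogonal matrices $\m Q$ arbitrarily close to the identity with $\m Qz\in\Omega$.
Since $\phi_v(\m Q\m L)=\m Q\phi_v(\m L)$, we have $\Omega\in\Sigma_v(\m Q\m L)$, and regularity gives $\Omega\in\Sigma_v(\m L)$.
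Likewise $\Omega\in\Sigma_v(\m M)$, a contradiction.

\emph{Claim 2: only $O(1)$ members of $\mathcal A_v\cup\mathcal B_v$ are irregular at $v$.}
Let $F$ be the real closure of the field generated by the coefficients of $P_v$.
Its transcendence degree $f$ over $\mathbb Q$ is $O(1)$.
An irregular matrix lies on the boundary of a level set of $\Sigma_v$.
By Result~\ref{res:semi}, its entries satisfy a non-trivial polynomial relation over $F$.
If $s$ members are irregular, and they have $E$ entries in total, these entries have transcendence degree at most $E-s$ over $F$.
They are algebraically independent over $\mathbb Q$, so $E\le f+E-s$, that is, $s\le f$.

\emph{The partition.}
Two flats may share several cells, and we must count each pair once.
Route each pair down from the root as follows.
It stops at $v$ if $v$ is a leaf, if one of its matrices is irregular at $v$, or if its two sets $\Sigma_v$ are disjoint.
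Otherwise it moves to the child of the first shared cell.

The \emph{history} of a matrix at an internal node $v$ is the list of its types at $v$ and at the ancestors of $v$.
Whether a pair in $\mathcal A_v\times\mathcal B_v$ stops at $v$ depends only on its two histories.
At depth $2j$ or $2j+1$, a history is determined by the signs of $O(j+1)$ polynomials of bounded degree in at most $m^2$ variables.
By Result~\ref{res:semi}, there are only $O((j+1)^{m^2})$ histories, although the list has length of order $j$.

Group $\mathcal A_v$ and $\mathcal B_v$ by history, and consider each product of two groups which stops at $v$.
If both groups are regular at $v$, output the product as a block.
Its sign is constant by Claim 1.
Otherwise, output its pairs individually.
By Claim 2, there are $O(N_j)$ such pairs at $v$.
At a leaf, output the pair stopping there, if there is one.
Every pair stops exactly once, so this is a partition.

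\emph{The cost.}
We have $\omega>1$, and $N_j\ge c$ at all levels of the tree.
A node at depth $2j$ or $2j+1$ thus contributes $O((j+1)^{C}N_j^\omega)$ to the sum in the statement.
The expected work there is $O((j+1)^CN_j)$.
By \eqref{eq:D}, both totals are at most $CN^\omega\sum_j(j+1)^C2^{-j}=O(N^\omega)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
A \emph{sign query} to a matrix asks for the sign of the determinant of a square submatrix, after a given rational number has been added to one of its entries.

\emph{Estimating one determinant.}
Fix $\beta\in(0,1)$, and let $e^{-O(B)}\le\epsilon\le1/2$.
Let $\m S$ be an $m\times m$ matrix, $m\le d$, with algebraically independent entries in $[-1,1]$.
We claim that $O(\log B)$ adaptive sign queries suffice either to certify $|\det\m S|\le\epsilon$, or to find an $a$ with $a\le|\det\m S|\le(1+\beta)a$.

This is trivial for $m=0$.
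For $m\ge1$, apply the claim to the $m$ cofactors of the first column, with parameters $\beta/3$ and $\epsilon/m$.
If each cofactor is certified small or has an estimate at most $\epsilon/(2m)$, then $|\det\m S|\le\epsilon$.
Otherwise some cofactor $\chi$ has $|\chi|\ge\epsilon/(2m)$, and $|\chi|$ is known within a factor $1+\beta/3$.

Adding $\pm t$ to the corresponding entry gives the determinants $\det\m S\pm t\chi$.
For rational $t>0$ they are non-zero, and they have the same sign exactly when $|\det\m S/\chi|>t$.
This ratio is at most $2m\cdot m!/\epsilon$.
If it is at most $\epsilon/m!$, then $|\det\m S|\le\epsilon$.
The range between these two values is covered by $O(B)$ rational thresholds with consecutive ratios at most $1+\beta/3$.
Binary search over them proves the claim, since $(1+\beta/3)^2\le1+\beta$.

\emph{Estimating the invariants.}
Let $\m U_i$ be $e^{-B}$ times the Cholesky factor of $x_i$, so that its entries are at most $1/2$ in absolute value.
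By the Cauchy--Binet formula,
\[
\det(\zeta\,\m U_i\m U_i^\top+\m U_j\m U_j^\top)=\sum_{l=0}^d\zeta^lF_l(i,j),
\]
where $F_l$ is the sum of the squared maximal minors of $[\m U_i\,|\,\m U_j]$ which use $l$ columns of $\m U_i$.
We have $q_l(x_i,x_j)=F_l/F_0$, and $B$-boundedness gives $F_l\ge e^{-C_2B}$.

Let $\epsilon=e^{-C_3B}$.
Form two copies $\m U_i'$ and $\m U_i''$ of each $\m U_i$, adding independent noise, uniform on $[-\epsilon,\epsilon]$, to every entry.
Almost surely, all the entries are algebraically independent.
Apply the claim to each maximal minor of $[\m U_i'\,|\,\m U_j'']$.
The perturbation changes these minors by $O(\epsilon)$.
For two pairs $(i,j)$ which receive the same answers, the values of $F_l$ therefore agree within a factor $(1+\beta)^2+O(\epsilon e^{C_2B})$.
Taking $\beta$ small and $C_3$ large, their values of $q_l$ agree within a factor $1+\gamma$.

\emph{Processing all pairs.}
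Start with a single block, and proceed in rounds.
In each round, all pairs in a block have received the same answers so far, and so ask the same next query.
It concerns a determinant $\det[\m L_i\,|\,\m M_j]$ of size $m\le d$, where $\m L_i$ depends only on $i$ and $\m M_j$ only on $j$.
Rational shifts preserve algebraic independence.
If $\m L_i$ or $\m M_j$ has no columns, split one side of the block in two.
Otherwise apply Theorem~\ref{thm:sign}, which is allowed because $\omega>2-2/d\ge2-2/m$.

Each round multiplies $\sum\max(|I|,|J|)^\omega$ by at most a constant, and takes expected time proportional to this sum.
After $O(\log B)$ rounds all blocks are flat, and the sum is $N^\omega B^{O(1)}$.
The weight is at most twice the sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regression}]
Let $B'$ be a large constant multiple of $B$.

\emph{The preconditioner.}
Let $k'$ be the normalized Mat\'ern kernel obtained by replacing $a$ in \eqref{eq:matern} with $a'=a+B'^2$, and put $L=(a'/a)^s=B^{O(1)}$.
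The ratio of the unnormalized spectral densities of $k'$ and $k$ lies in $[1/L,1]$, and hence so does the ratio of their normalizing constants.
This gives
\[
L^{-1}\m K\preceq\m K'\preceq L\m K,
\qquad
k'(h)\le CL\sup_{t>0}e^{-B'^2t-\|h\|^2/4t}=CLe^{-B'\|h\|}.
\]
In particular, $k'\le e^{-B'}$ beyond a constant distance $R$.

Consider the net of points $(\m D\m W)(\m D\m W)^\top$, where $\m D$ is diagonal with entries in $2^{\mathbb Z}$, and $\m W$ is an integer unit lower-triangular matrix.
If $x$ has Cholesky factor $\m C$, its distance to this net point is bounded exactly when $\m G=\m W^{-1}\m D^{-1}\m C$ and $\m G^{-1}$ are bounded.
Rounding the diagonal and then applying integer row operations produces such a $\m G$.
Conversely, a bound on the distance leaves $O(1)$ choices for $\m D$, and then $O(1)$ choices for each successive entry of $\m W^{-1}$.

In time $NB^{O(1)}$, we can therefore divide the data into groups of bounded diameter, and list for each group $O(1)$ groups which include all those within distance $R$ of it.
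Apply Lemma~\ref{lem:local} and the skeleton construction to each listed pair of groups, and set the remaining entries to zero.
This approximates $\m K'$ to accuracy $e^{-B'}$ by a matrix which can be applied in time $NB^{O(1)}$.

Symmetrize this matrix and add $\sigma^2\m I$ to obtain $\m P$.
Obtain $\m A$ in the same way from the approximation of $\m K$ in Theorem~\ref{thm:main}(i).
Both approximations have error at most $Ne^{-B'}\le\sigma^2/4$ in operator norm, so
\[
(2L)^{-1}\m P\preceq\m A\preceq2L\m P,
\qquad
\|\m A^{-1}-(\m K+\sigma^2\m I)^{-1}\|\le2\sigma^{-4}Ne^{-B'}\le e^{-B}/2 .
\]
It remains to solve $\m A\vv\alpha=\vv z$.

\emph{Inner iteration.}
We use a trace argument as in Spielman and Woo (2009).
Since $\m K'$ is positive semi-definite with trace $N$, all but at most $N^{1/3}$ eigenvalues of $\m P$ lie in $[\sigma^2/2,\,N^{2/3}+2\sigma^2]$.
The others, which we call $\xi_i$, lie above this interval.
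The polynomial $\prod_i(1-\xi/\xi_i)$ vanishes at them, and is bounded by one on the interval.
Multiply it by the Chebyshev polynomial for the interval, normalized to equal one at zero.
By the optimality property of conjugate gradients, that method solves a system with matrix $\m P$ to relative error $1/(8L^2)$, in the $\m P$-norm, in $O(N^{1/3}\log L)$ steps.
This costs $N^{4/3}B^{O(1)}$.

\emph{Outer iteration.}
Starting from zero, iterate $\vv\alpha\leftarrow\vv\alpha+(2L)^{-1}\m P^{-1}(\vv z-\m A\vv\alpha)$.
The matrix $\m P^{-1}\m A$ is self-adjoint in the $\m P$-inner product, with spectrum in $[1/(2L),2L]$.
An exact step thus multiplies the $\m P$-norm of the error by at most $1-1/(4L^2)$.
With the inner iteration in place of $\m P^{-1}$, the factor is at most $1-1/(8L^2)$.
The condition number of $\m P$ is $O(N)$, so $O(L^2B)$ steps suffice.
Each costs $(N^\omega+N^{4/3})B^{O(1)}$, and $\omega>4/3$ because $d\ge3$.
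\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
By a union bound, with probability tending to one, any two of the vectors make an angle whose sine is at least $N^{-3}$.
Together with \eqref{eq:apart}, this gives (a).
Each pair is $1$-close with probability at least $c\delta$, and these events are pairwise independent by rotation invariance.
Chebyshev's inequality gives (b).

For (c), let $\m P$ have any $d$ of the $p_i$ as its columns.
The parallelepiped $\m P[-1,1]^d$ contains the cone from the origin over its intersection with the sphere.
Given $\m P$, each remaining $p_i$ therefore lies in it with probability at most $C|\det\m P|$.
Apply Chernoff's inequality and a union bound over the at most $N^d$ choices of $\m P$.
With probability tending to one, every such parallelepiped contains at most $C(N|\det\m P|+\log N)$ of the $p_i$.
The same holds for the $\ell_j$.

Now suppose all pairs in $I\times J$ are $\Lambda$-close, and $|I|,|J|\ge d$.
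Choose $\m P$ with columns indexed by $I$, and $\m L$ with columns indexed by $J$, each with the largest possible absolute determinant.
Almost surely, both are invertible.
By Cramer's rule, their parallelepipeds contain all the vectors indexed by $I$ and by $J$, respectively.
Finally,
\[
|\det\m P|\,|\det\m L|=|\det\m P^\top\m L|\le d!\,(\Lambda\delta)^d=d!\,\Lambda^d/N^2 .
\]
One of the two determinants is thus at most $C\Lambda^{d/2}/N$, which proves (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hopcroft}]
Let the integer vectors have norm at most $N^b$.
Normalize them to unit vectors $p_i$ and $\ell_j$, and remove parallel duplicates within each list by sorting.
All non-zero inner products, and all sines of angles within a list, are at least $N^{-2b}$ in absolute value.

Use \eqref{eq:encode} with $T=N^A$, for a large constant $A$.
The resulting points form an $O(\log N)$-bounded set.
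By Lemma~\ref{lem:encode}, $k(x_{p_i},y_{\ell_j})$ is at least $\theta$ for orthogonal pairs, and lies in $[0,\theta N^{-2}]$ otherwise.
The matrices $x_{p_i}$ have equal determinants, so $h_d\le0$ and $\rho(h)\ge h_1/4$ for any two of them.
By \eqref{eq:twosided} and \eqref{eq:apart}, the off-diagonal entries of their kernel matrix $\m K$ are at most $N^{-2}$.

Observe the value $1$ at every $x_{p_i}$.
Then $\m K+\m I$ differs from $2\m I$ by a matrix with absolute row sums at most $1/N$, so all entries of $\vv\alpha$ lie in $[1/4,1]$.
The posterior mean at $y_{\ell_j}$ is therefore at least $\theta/4$ if $\ell_j$ is orthogonal to some $p_i$, and at most $\theta/N$ otherwise.

Let $k_*$ be the kernel value at $|p^\top\ell|=\delta$, which a regression with one observation computes.
Lemma~\ref{lem:encode} gives $\theta\le k_*\le C\tau^{d^2}\theta$, so the threshold $k_*/\sqrt N$ separates the two cases for large $N$.
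Since $\log(1/\theta)=O(\log N)$, accuracy $e^{-B}$ with $B=O(\log N)$ suffices.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

P. K. Agarwal, B. Aronov, E. Ezra, M. J. Katz, and M. Sharir. Intersection queries for flat semi-algebraic objects in three dimensions and related problems. arXiv:2203.10241, 2022.

P. K. Agarwal, B. Aronov, E. Ezra, and J. Zahl. Efficient algorithm for generalized polynomial partitioning and its applications. \emph{SIAM Journal on Computing}, 2021. arXiv:1812.10269.

J. Alman, T. Chu, A. Schild, and Z. Song. Algorithms and hardness for linear algebra on geometric graphs. \emph{Foundations of Computer Science}, 2020.

S. Ambikasaran, D. Foreman-Mackey, L. Greengard, D. W. Hogg, and M. O'Neil. Fast direct methods for Gaussian processes. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 2016.

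J.-P. Anker and P. Ostellari. The heat kernel on noncompact symmetric spaces. In \emph{Lie Groups and Symmetric Spaces}. American Mathematical Society, 2003.

B. Aronov and M. Sharir. Almost tight bounds for eliminating depth cycles in three dimensions. \emph{Discrete \& Computational Geometry}, 2018.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 2008.

I. Azangulov, A. Smolensky, A. Terenin, and V. Borovitskiy. Stationary kernels and Gaussian processes on Lie groups and their homogeneous spaces II: non-compact symmetric spaces. \emph{Journal of Machine Learning Research}, 2024. arXiv:2301.13088.

S. Basu, R. Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2006.

P. B. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. \emph{Journal of the ACM}, 1995.

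B. Chazelle. Lower bounds on the complexity of polytope range searching. \emph{Journal of the American Mathematical Society}, 1989.

J. Erickson. New lower bounds for Hopcroft's problem. \emph{Discrete \& Computational Geometry}, 1996.

J. Fox, J. Pach, and A. Suk. A polynomial regularity lemma for semi-algebraic hypergraphs and its applications in geometry and property testing. \emph{SIAM Journal on Computing}, 2016. arXiv:1502.01730.

S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin. A theory of pseudoskeleton approximations. \emph{Linear Algebra and its Applications}, 1997.

L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. \emph{Journal of Computational Physics}, 1987.

L. Guth. Polynomial partitioning for a set of varieties. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 2015.

L. Guth and N. H. Katz. On the Erd\H os distinct distances problem in the plane. \emph{Annals of Mathematics}, 2015.

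W. Hackbusch. \emph{Hierarchical Matrices: Algorithms and Analysis}. Springer, 2015.

N. Hale, N. J. Higham, and L. N. Trefethen. Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals. \emph{SIAM Journal on Numerical Analysis}, 2008.

S. Har-Peled. \emph{Geometric Approximation Algorithms}. American Mathematical Society, 2011.

R. Khan and S. Ambikasaran. New hierarchical matrices for fast kernel matrix-vector products with applications to Gaussian processes and kernel ridge regression. arXiv:2610.40195, 2026.

J. Matou\v sek. Range searching with efficient hierarchical cuttings. \emph{Discrete \& Computational Geometry}, 1993.

E. M. Opdam. Harmonic analysis for certain representations of graded Hecke algebras. \emph{Acta Mathematica}, 1995.

B. Saha, Y. Xu, and C. Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. arXiv:2606.25887, 2026.

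D. A. Spielman and J. Woo. A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816, 2009.

\endgroup

\end{document}
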